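# Optimal Cost Guarantees for Smooth Interactive Submodular Set Cover with Arbitrary Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth interactive submodular set cover asks for a cheap sequence of queries that gives each hypothesis a utility determined by its plausibility through a threshold function. He and Yue bounded the cost of a greedy algorithm by a multiple of the general cover cost. We determine the best possible multiple for every threshold step function, up to a factor $1+o(1)$, provided the number of hypotheses is superpolylogarithmic in the area under the function. Our algorithm needs no convexity condition, and its multiple is at most that of both their main theorem and the circuit reduction of Guillory and Bilmes. We also give guarantees for real-valued distance functions, a case that He and Yue left open.

## 1 Introduction

An interactive covering algorithm must learn which objective matters while it pays to cover that objective. In smooth interactive submodular set cover (smooth ISSC), introduced by He and Yue [7], each hypothesis has a utility and a distance from the observed responses. A threshold function $\alpha$ specifies how much utility is owed at each distance.

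Existing guarantees leave two gaps. The first is the dependence on $\alpha$. The main theorem of [7] requires a discrete convexity condition, and its factor can grow linearly in the number of thresholds. The circuit reduction of [5] avoids the condition, but pays for each threshold separately. We replace these submodular meta-objectives with a potential computed from a one-player survival game. We then prove that the resulting factor is asymptotically optimal *for each threshold function individually*. For some nearly linear thresholds of range $M$, the dependence on the thresholds falls from $3\ln M$ to $(1+o(1))\ln M$.

The second gap is that distances must be rational with a fixed denominator. We remove this restriction in the approximate version of the problem. For a convex curve, $m$ hypotheses and tolerance $\epsilon$, the factor becomes $1+\ln(m\alpha(0)/\epsilon)$.

## 2 Background

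**Submodular Set Cover.** A set function is submodular if its marginal gains do not increase as the set grows. Given a monotone submodular function and additive costs, submodular set cover asks for the cheapest set that reaches a target value. Wolsey [11] proved a logarithmic guarantee for the greedy algorithm.

**Interactive Submodular Set Cover.** In the interactive problem of Guillory and Bilmes [4], the gain from a query depends on an adversarial response. For an integral monotone submodular objective with target $\bar F_{\max}$, their greedy algorithm has factor $1+\ln\bar F_{\max}$. Their noisy variant [5] requires each hypothesis to reach either a utility threshold or a distance threshold. It is solved by encoding AND and OR gates in a single submodular objective.

## 3 Problem Statement

**Problem 1 (Smooth ISSC [7]).**

- *Given:* finite sets $H$, $\mathcal Q$, $\mathcal R$ of hypotheses, queries and responses, with $m=|H|$; costs $c(q)>0$; nonempty sets $q(h)\subseteq\mathcal R$; and a non-increasing function $\alpha\ge0$. Each $h$ has monotone submodular functions $F_h,G_h$ on subsets of $\mathcal Q\times\mathcal R$ that vanish on $\emptyset$. A pair $(q,r)$ with $r\in q(h)$ never increases $G_h$.
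- *Protocol:* each query $q$ receives a response in $q(h^*)$, for an unknown $h^*$ that need not belong to $H$.
- *Goal:* collect a cheap set $\hat S$ of pairs with $F_h(\hat S)\ge\alpha(G_h(S^*))$ for all $h\in H$, where $S^*=\{(q,r):r\in q(h^*)\}$.

The *position* of $h$ is $z_h(S)=(F_h(S),G_h(S))$, and the *state* is $Z(S)=(z_h(S))_{h\in H}$. Positions lie in a set $V$, which is $\mathbb Z_+^2$, $\mathbb R_+\times\mathbb Z_+$ or $\mathbb R_+^2$, ordered coordinatewise. The *unsatisfied region*
$$U=\{(f,g)\in V:f<\alpha(g)\}$$
is downward closed. Since $\hat S\subseteq S^*$, moving all positions out of $U$ achieves the goal.

For an oracle $T:\mathcal Q\to\mathcal R$ and a set $A\subseteq\mathcal Q$, let $T(A)=\{(q,T(q)):q\in A\}$. The *general cover cost* is
$$GCC=\max_T\ \min\{c(A):z_h(T(A))\notin U\text{ for all }h\}.$$
We assume $0<GCC<\infty$. The optimal worst-case cost $OPT$ is at least $GCC$ [5, 7].

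**Multiple Thresholds.** Here $\alpha(g)=\alpha_n$ for $\kappa_{n-1}\le g<\kappa_n$, and $\alpha(g)=0$ for $g\ge\kappa_N$, where $\alpha_1>\dots>\alpha_N>\alpha_{N+1}=0$ and $0=\kappa_0<\dots<\kappa_N$. Utilities and distances have fixed denominators. We clear them, so that $V=\mathbb Z_+^2$ and all thresholds are integers. Put
$$\Delta_n=\kappa_n-\kappa_{n-1},\qquad a=|U|=\sum_n\alpha_n\Delta_n,\qquad L=2+\lceil\ln(ma)\rceil .$$

The *slope condition* (Condition 4.5 of [7]) says that $(\alpha_n-\alpha_{n+1})/\Delta_n$ is non-increasing. Under it, Theorem 4.6 of [7] bounds the cost by
$$\Big(1+\ln\big(m\alpha_1\textstyle\prod_n\Delta_n\big)\Big)GCC.\tag{1}$$
Without it, the circuit reduction (Theorem D.7 of [7]) gives
$$\Big(1+\ln\big(m\textstyle\sum_n\alpha_n\kappa_n\big)\Big)GCC.\tag{2}$$

**Approximate Thresholds.** With tolerance $(\epsilon,\delta)$, the goal is $F_h(\hat S)\ge\alpha(G_h(S^*)+\delta)-\epsilon$. It suffices to leave $U'=\{(f,g)\in V:f<\alpha(g+\delta)-\epsilon\}$, and we assume $0\in U'$. The case $\delta=0$ is the relaxation in [7]. The benchmark remains the $GCC$ of the exact problem. In the exact problem, $U'=U$.

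## 4 Algorithm & Main Results

### 4.1 Approach Outline

We use the worst-case greedy rule of [4], applied to a potential $\Psi$ that need not yield a submodular objective. Proofs appear in the supplementary material.

**Algorithm 1.** Start with $S=\emptyset$. While some $z_h(S)$ lies in $U'$, ask a query maximizing
$$\min_{r\in\mathcal R}\frac{\Psi(Z(S))-\Psi(Z(S\cup\{(q,r)\}))}{c(q)},$$
and add the observed pair to $S$.

**Definition 4.1 (Exits and progress functions).** A *$j$-exit* at $z$ is a list $v^1,\dots,v^j\in V$ with $z+\sum_iv^i\notin U$. A $j$-exit at a state $Z$ is a list of vectors in $V^H$ that is an exit at $z_h$ in each component $h$. A non-increasing $\Psi:V^H\to\mathbb R_+$ is a *progress function* if
$$\sum_{i=1}^j\big(\Psi(Z)-\Psi(Z+v^i)\big)\ge1\tag{3}$$
for every state with a position in $U'$ and every $j$-exit at that state with $j\le|\mathcal Q|$.

**Lemma 4.2.** *With a progress function $\Psi$, Algorithm 1 terminates at cost at most $\Psi(0)\,GCC$.*

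### 4.2 Multiple Thresholds Version

Consider one token in $U$. In each round, a player proposes a $K$-exit at the token's position, and the token moves by one of the $K$ vectors, chosen uniformly. The player wants the token to remain in $U$.

**Definition 4.3 (Survival potential).** For $K\ge2$, the optimal probability of surviving $s$ rounds is given by
$$P_K(z,0)=\mathbf 1[z\in U],\qquad P_K(z,s+1)=\max_{K\text{-exits at }z}\ \frac1K\sum_{i=1}^KP_K(z+v^i,s).$$
Define
$$\Psi_K(Z)=\frac1K\sum_{s\ge0}\min\Big\{1,\sum_hP_K(z_h,s)\Big\},\qquad \rho_K=\Psi_K(0).$$

The number $\rho_K$ depends only on $\alpha$, $m$ and $K$.

**Theorem 4.4 (Upper bound).** *For any thresholds and any $K\ge\max\{2,|\mathcal Q|\}$, Algorithm 1 with $\Psi_K$ solves Problem 1 at cost at most $\rho_K\,GCC$. For $\eta\in(0,1]$, a truncation of $\Psi_K$ gives cost at most $(1+\eta)\rho_K\,GCC$ in time polynomial in $K,|\mathcal R|,m,a$ and $\log(1/\eta)$.*

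**Theorem 4.5 (Explicit estimates).** *Let $K\ge2$.*

*(a) For any thresholds, $\rho_K\le1+\ln(m\sum_n\alpha_n\Delta_n)$.*

*(b) Under the slope condition, $\rho_K\le1+\ln(m\alpha_1\max_n\Delta_n)$.*

*(c) Suppose $(M-g)_+\le\alpha(g)\le(M+C-g)_+$ for all $g\in\mathbb Z_+$, where $M\ge3$ and $C\ge0$ are integers. Then $\rho_K\le\ln(mM)+\ln\ln(mM)+O_C(1)$.*

*(d) If $m\ge4$ and $K\ge288L^2$, then $\rho_K\ge\ln(m\alpha_1\kappa_1)-2$.*

*Algorithm 1 also attains the factors in (a) and (b) with potentials that can be evaluated in $O(mN)$ operations.*

Part (a) improves (2), and part (b) improves (1). For an example of (c), let $\alpha(g)=(M+1-g-\mathbf 1[g\equiv1\bmod3])_+$ at integers $g$. Its drops alternate between 2 and 1, so it violates both the slope condition and the alternative Condition D.2 of [7]. Bound (2) has factor $\ln m+3\ln M+O(1)$, whereas ours is $\ln m+\ln M+O(\ln\ln(mM))$.

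### 4.3 Optimality for Every Threshold Function

**Theorem 4.6 (Lower bound).** *Fix any thresholds, any $m$, and any $K\ge288L^2$. There are instances with these thresholds, unit costs, and coverage functions $F_h,G_h$, as follows.*

*(i) One instance has $(5L)^4m$ hypotheses and $OPT\ge(\rho_K-4)\,GCC$.*

*(ii) If $m>(5L)^4$, another has exactly $m$ hypotheses and*
$$OPT\ge\Big(1-\frac{4\ln(5L)}{\ln m}\Big)(\rho_K-4)\,GCC.$$

Let $\rho^*(\alpha,m)$ be the supremum of $OPT/GCC$ over instances with threshold function $\alpha$ and $m$ hypotheses. No algorithm can guarantee a smaller multiple of $GCC$, whatever its running time.

**Corollary 4.7.** *Take $K=\max\{|\mathcal Q|,288L^2\}$. As $\ln m/\ln L\to\infty$, Algorithm 1 with $\Psi_K$ has cost at most*
$$(1+o(1))\,\rho^*(\alpha,m)\,GCC,$$
*uniformly over threshold functions and instances. If $a\le m^{O(1)}$, its cost is at most $(\rho^*(\alpha,m)+O(\ln\ln m))\,GCC$.*

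The main obstacle is that the algorithm must allow exits with $|\mathcal Q|$ vectors, while an adversary with only $m$ hypotheses can imitate only a game with few rounds. Lemma B.1 resolves this by showing that $O(L^2)$ vectors per exit are almost as good as arbitrarily many.

### 4.4 Approximate Thresholds for Real-Valued Functions

**Theorem 4.8.** *Let the $F_h$ be real-valued, let $\epsilon>0$, and put $I=\int_0^\infty\alpha$. In each case below, whenever $\Gamma$ is finite, Algorithm 1 with a suitable potential meets the stated tolerance at cost at most $(1+\ln(m\Gamma))\,GCC$.*

| Threshold function | Distances $G_h$ | Tolerance | $\Gamma$ |
|---|---|---|---|
| convex | real | $(\epsilon,0)$ | $\alpha(0)/\epsilon$ |
| $\Lambda$-Lipschitz | real | $(\epsilon,0)$ | $2\Lambda I/\epsilon^2$ |
| arbitrary | real | $(\epsilon,\delta)$, $\delta>0$ | $I/(\epsilon\delta)$ |
| arbitrary | integer | $(\epsilon,0)$ | $\sum_{g\in\mathbb Z_+}\alpha(g)/\epsilon$ |

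For comparison, Theorem 4.10 of [7] treats convex curves only for rational distances. Its factor depends on their denominator and range, and on $|\mathcal Q|$.

## 5 Summary of Results & Discussion

The table lists multiples of $GCC$.

| Setting | Bound in [7] | This paper |
|---|---|---|
| Slope condition | $1+\ln(m\alpha_1\prod_n\Delta_n)$ | $\rho_K\le1+\ln(m\alpha_1\max_n\Delta_n)$ |
| Any step function | $1+\ln(m\sum_n\alpha_n\kappa_n)$ | $\rho_K\le1+\ln(m\sum_n\alpha_n\Delta_n)$ |
| Convex curve, real distances | none | $1+\ln(m\alpha(0)/\epsilon)$ |
| Lower bound for each step function | none | $(1-o(1))\rho_K$ when $m=L^{\omega(1)}$ |

Suppose the slope condition holds and the $\kappa_n$ are equally spaced. For $m\ge4$ and $K\ge288L^2$, Theorem 4.5 then gives $\rho_K=\ln(m\alpha_1\kappa_1)+O(1)$. In particular, the product of the two thresholds in noisy ISSC is unavoidable in a guarantee relative to $GCC$.

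There are three limitations. The lower bound concerns the benchmark $GCC$, in which the theorems of [7] are stated; it uses very large query sets and is not a hardness result for approximating $OPT$. We do not determine the optimal leading constant when $m$ is only polylogarithmic in $a$. Finally, the survival potential takes pseudo-polynomial time to compute, unlike the closed-form potentials in Theorem 4.5.

## 6 Other Related Work

Golovin and Krause [3] and Yuan and Tang [12] give worst-case guarantees for adaptive cover. The factor in [12] is one plus the logarithm of the target divided by the smallest gap below the target, and it is tight over all objectives. This leaves open which objective to use for a given $\alpha$. Our potential for Theorem 4.5(b) is the objective of [7] rescaled by such a gap, so that estimate on its own is a small refinement of [7, 12].

Bach et al. [1] study the smallest target of a submodular encoding of a Boolean function, and prove a product lower bound for $k$-of-$n$ functions. Our proof of Theorem 4.5(d) has a similar two-phase form. Their bound restricts encodings, whereas Theorem 4.6 restricts all algorithms. Comparisons between query cost and certificate cost also appear in work on the extended teaching dimension [8]. The diminishing-returns property used in Appendix A is standard in continuous submodular optimization [2].

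Potentials defined by backward recursion, with matching adversaries that control many tokens, come from Spencer's analysis of chip games [10] and Schapire's drifting games [9]. Lemma B.2 adapts the probability-boosting inequality of Haslegrave, Sauerwald and Sylvester [6, Theorem 3.1].

## 7 Conclusions

Once there are sufficiently many hypotheses, a survival game in the region under the threshold function determines the best guarantee for smooth ISSC relative to the general cover cost. A greedy algorithm attains this guarantee for every step function. Simpler potentials give explicit bounds and accommodate real-valued distances.

# Supplementary Material

## A Analysis of Multiple Thresholds Version

**Proof of Lemma 4.2.** We use the worst-response oracle argument of [4]. At a non-terminal set $S$, let $T(q)$ be a response to $q$ that minimizes the decrease in $\Psi$. Choose $A$ with $c(A)\le GCC$ and $z_h(T(A))\notin U$ for all $h$. Put $v^q=Z(S\cup\{(q,T(q))\})-Z(S)$. Submodularity and monotonicity give
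$$Z(S)+\sum_{q\in A}v^q\ge Z(S\cup T(A))\ge Z(T(A)),$$
so $(v^q)_{q\in A}$ is an exit. By (3), some query has worst-case decrease at least $1/GCC$ per unit cost. Hence so does the greedy query. Each round therefore adds a new pair, and the algorithm terminates. Summing the decreases gives the cost bound. ∎

Call $\Phi:V\to\mathbb R_+$ a *gauge* if it is non-increasing, vanishes outside $U$, and has *diminishing drops*: for every $v\in V$, the drop $\Phi(z)-\Phi(z+v)$ is non-increasing in $z$. Telescoping along any exit at $z$ gives
$$\sum_i\big(\Phi(z)-\Phi(z+v^i)\big)\ge\Phi(z)-\Phi\Big(z+\sum_iv^i\Big)=\Phi(z).\tag{4}$$
The next two lemmas hold for all three choices of $V$.

**Lemma A.1.** *If $\Phi$ is a gauge with $\Phi\ge1$ on $U'$, there is a progress function with $\Psi(0)=1+\ln(m\Phi(0))$.*

*Proof.* Let $\psi(x)=x$ for $x\le1$ and $\psi(x)=1+\ln x$ for $x\ge1$. Put $W(Z)=\sum_h\Phi(z_h)$ and $\Psi=\psi\circ W$. At a non-terminal state we have $W(Z)\ge1$. Concavity of $\psi$ then gives
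$$\Psi(Z)-\Psi(Z+v^i)\ge\frac{W(Z)-W(Z+v^i)}{W(Z)}.$$
Sum over $i$ and apply (4). ∎

**Lemma A.2.** *Let $\nu$ be the product measure on $V$ that is counting measure on integer coordinates and Lebesgue measure on real ones. If $\nu(U)<\infty$, then $\Phi_{\rm area}(z)=\nu\{u\in V:z+u\in U\}$ is a gauge.*

*Proof.* The function vanishes outside $U$, and translation invariance gives
$$\Phi_{\rm area}(z)-\Phi_{\rm area}(z+v)=\nu\{u\in V:u\not\ge v,\ z+u\in U\}.$$
This is nonnegative. The set on the right shrinks as $z$ increases, because $U$ is downward closed. ∎

For the rest of Appendices A and B, $V=\mathbb Z_+^2$. Write $\omega=1-1/K$.

**Lemma A.3.** *$P_K(z,s)$ vanishes for $z\notin U$ and is non-increasing in both $z$ and $s$. If $\Phi$ is a gauge with $\Phi\ge1$ on $U$, then*
$$P_K(z,s)\le\Phi(z)\,\omega^s\qquad\text{and}\qquad\rho_K\le1+\ln(m\Phi(0)).$$
*In particular, $P_K(z,s)\le a\omega^s$ and $\rho_K\le L$.*

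*Proof.* A token cannot re-enter $U$. This gives the vanishing claim and monotonicity in $s$. If $z\le z'$, adding $z'-z$ to every vector of an exit at $z'$ gives an exit at $z$ with the same destinations. This gives monotonicity in $z$.

By (4), the average of $\Phi(z+v^i)$ over a $K$-exit is at most $\omega\Phi(z)$. Induction on $s$ proves the bound on $P_K$.

Put $X=m\Phi(0)\ge1$. Let $t\ge0$ be the least integer with $x:=X\omega^t\le1$, so that $\omega<x\le1$. Summing the geometric tail gives $\rho_K\le t/K+x$. The function $x-1-\ln x$ decreases on $(0,1]$, and $x=1$ if $t=0$. Hence $x-1-\ln x\le t(\omega-1-\ln\omega)$, which rearranges to $t/K+x\le1+\ln X$.

For the last assertion, use $\Phi_{\rm area}$, which is at most $a$ everywhere and at least 1 on $U$. ∎

**Proof of Theorem 4.4.** By Lemma A.3, $\Psi_K$ is finite and non-increasing. Let $W_s(Z)=\sum_hP_K(z_h,s)$. Pad a given exit with zero vectors to length $K$. Concavity of $\min\{1,\cdot\}$ and the recursion for $P_K$ give
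$$\frac1K\sum_{i=1}^K\min\{1,W_s(Z+v^i)\}\le\min\{1,W_{s+1}(Z)\}.$$
Summing over $s\ge0$ yields
$$\sum_{i=1}^K\Psi_K(Z+v^i)\le K\Psi_K(Z)-\min\{1,W_0(Z)\}.$$
The last minimum equals 1 at a non-terminal state. This proves (3), and Lemma 4.2 applies.

For the truncation, keep only the terms with $s<t:=\lceil K\ln(2ma/\eta)\rceil$. The same calculation gives (3) with right side $1-W_t(Z)\ge1-\eta/2$. Dividing the truncated potential by $1-\eta/2$ produces a progress function with initial value at most $(1+\eta)\rho_K$.

To compute $P_K(z,s+1)$, cap all vectors and their partial sums coordinatewise at $(\alpha_1,\kappa_N)$. This affects neither the exit condition nor the objective. The maximum is then a $K$-stage knapsack recursion with $(\alpha_1+1)(\kappa_N+1)\le(a+1)^2$ states per stage. The values $P_K(z,s)$ are multiples of $K^{-s}$, so their bit lengths are polynomial. ∎

**Proof of Theorem 4.5.** (a) Apply Lemmas A.1 and A.3 to
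$$\Phi_{\rm area}(f,g)=\sum_n(\alpha_n-f)_+\big(\kappa_n-\max\{g,\kappa_{n-1}\}\big)_+.$$

(b) Let $\Delta=\max_n\Delta_n$ and
$$x_n(f)=\min\Big\{1,\frac{(\alpha_n-f)_+}{\alpha_n-\alpha_{n+1}}\Big\},\qquad y_n(g)=\min\Big\{1,\frac{(\kappa_n-g)_+}{\Delta_n}\Big\}.$$
Both are non-increasing in their arguments. As $n$ increases, $x_n$ does not increase and $y_n$ does not decrease. Following [7], set
$$\Phi(f,g)=\Delta\sum_n(\alpha_n-\alpha_{n+1})\,x_n(f)\,y_n(g).$$
This function vanishes outside $U$ and has $\Phi(0)=\Delta\alpha_1$. On $U$, the term with $\kappa_{n-1}\le g<\kappa_n$ contributes at least 1.

A unit step in $f$ lowers $\Phi$ by $\Delta y_n(g)$ when $\alpha_{n+1}\le f<\alpha_n$. A unit step in $g$ lowers it by $\Delta x_n(f)(\alpha_n-\alpha_{n+1})/\Delta_n$ when $\kappa_{n-1}\le g<\kappa_n$. Beyond these ranges the drops are zero. Under the slope condition, both drops are non-increasing in $(f,g)$. Every drop is a sum of unit drops, so $\Phi$ is a gauge. Apply Lemmas A.1 and A.3.

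(c) The function $\Phi(f,g)=(M-f-g)_+$ is a gauge. Put $b=(C+1)^2$. We claim that
$$P_K(z,s)\le b\,\omega^s\Big(1+\frac{s\Phi(z)}{K-1}\Big).$$
This is clear for $s=0$. If $\Phi(z)=0$, then $\Phi_{\rm area}(z)\le b$ and Lemma A.3 applies. Otherwise $\Phi(z)\ge1$, and induction with (4) gives
$$P_K(z,s+1)\le b\,\omega^{s+1}\Big(\frac1\omega+\frac{s\Phi(z)}{K-1}\Big).$$
Since $1/\omega\le1+\Phi(z)/(K-1)$, the claim follows.

With $X=mbM$ and $x=s/K$, we obtain $mP_K(0,s)\le X(1+2x)e^{-x}$. Put $x_0=\ln X+\ln\ln X$. Terms with $x\le x_0$ contribute at most $x_0+1$ to $\rho_K$. The others contribute $O(Xx_0e^{-x_0})=O(1)$.

(d) Any randomized strategy for the player gives a lower bound on $P_K$. We use three phases and the inequality $\omega^{K-1}\ge1/e$.

First, at $(f,0)$, assign each of the $\alpha_1-f$ missing utility units independently to a uniformly random vector of the exit. Each unit is then collected independently with probability $1/K$ per round. After $s_1=\lfloor(K-1)\ln\alpha_1\rfloor$ rounds, each unit remains with probability at least $1/\alpha_1$. The token therefore survives with probability at least $1/2$. If necessary, move it to $(\alpha_1-1,0)$ by proposing $K$ copies of the required nonzero vector, which form an exit.

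Second, treat the $\kappa_1$ missing distance units in the same way for $s_2=\lfloor(K-1)\ln\kappa_1\rfloor$ rounds. This is allowed because $(\alpha_1-1,\kappa_1)\notin U$. Again the token survives with probability at least $1/2$.

Third, propose one vector that leaves $U$ and $K-1$ zeros, for $s_3=\lfloor(K-1)\ln(m/4)\rfloor$ rounds. The token survives with probability at least $4/m$.

Thus $mP_K(0,s)\ge1$ for all $s\le s_1+s_2+s_3$, and
$$K\rho_K\ge(K-1)\ln(m\alpha_1\kappa_1/4)-2.$$
Since $\alpha_1\kappa_1\le a$, we get $\rho_K\ge\ln(m\alpha_1\kappa_1)-\ln4-(L+2)/K$, which proves (d). ∎

## B Analysis of the Lower Bound

We first reduce the number of vectors in an exit, then increase the survival probability, and finally convert a survival strategy into an instance.

### B.1 Exits with Few Vectors

The idea is to let a token with short exits trail behind a token with long exits. The gap between them absorbs the error caused by merging small moves.

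**Lemma B.1.** *Let $\lambda\ge24$ be an integer, $k=2\lambda^2$ and $K\ge k$. Put*
$$\beta=1+\frac\lambda K,\qquad\gamma=1-\frac{\lambda+8}k,\qquad w(d)=\frac1{(1+d_1)(1+d_2)}.$$
*For all positions $y\le z$ and integers $t,n\ge0$,*
$$P_K(z,t)-P_k(y,n)\le a\,w(z-y)\,\beta^{-t}\gamma^{-n}.\tag{5}$$

*Proof.* Write $D$ and $E$ for the left and right sides, and let $d=z-y$. If $z\notin U$, then $D\le0$. So assume $z\in U$, and hence $y\in U$. If $n=0$, then again $D\le0$. If $t=0$, then $E\ge1$, because the lattice box $[0,d]$ lies in $U$.

Now let $t,n\ge1$ and induct on $t+n$. Let $v^1,\dots,v^K$ be an exit attaining $P_K(z,t)$. For $v\in V$, define the additive size
$$\|v\|=\frac{v_1}{1+d_1}+\frac{v_2}{1+d_2}.$$
If $\|u\|<1$, then $u\le d$ by integrality. For every $v$ and every such $u$,
$$\frac{w(d+v)}{w(d)}\le\frac1{1+\|v\|},\qquad\frac{w(d-u)}{w(d)}\le\frac1{1-\|u\|}.\tag{6}$$
Put $\mu=\sum_i\|v^i\|/(1+\|v^i\|)$.

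*Case 1: $\mu\ge\lambda$.* Apply the induction hypothesis to each $(z+v^i,t-1,y,n)$ and average. By (6), $D\le E\beta(1-\mu/K)\le E$.

*Case 2: $\mu<\lambda$.* Call $v^i$ *large* if $\|v^i\|>1/\lambda$, and *small* otherwise. Let $\ell$ be the number of large vectors and $\sigma$ the total size of the small ones. Each large vector contributes at least $1/(\lambda+1)$ to $\mu$. Each small vector $v$ contributes at least $\lambda\|v\|/(\lambda+1)$. Hence
$$\ell+\lambda\sigma\le\lambda(\lambda+1).\tag{7}$$

Form a list from the following vectors.

- The $\ell$ large vectors.
- *Bundles*, formed by summing the small vectors in order and closing a bundle once its size exceeds $1/\lambda$. Including the last, possibly unfinished one, there are at most $\lambda\sigma+1$ bundles. Each has size at most $2/\lambda$.
- Four *gap vectors*: $(\lfloor d_1/2\rfloor,0)$, $(\lceil d_1/2\rceil,0)$, $(0,\lfloor d_2/2\rfloor)$ and $(0,\lceil d_2/2\rceil)$. Each has size at most $1/2$.

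By (7), the list has at most $\lambda(\lambda+1)+5\le k$ members. Pad it with zeros to length $k$. Its sum is $d+\sum_iv^i$, so it is a $k$-exit at $y$.

Consider the following $K+k-\ell$ successors of $(z,t,y,n)$. Each preserves the order of the two positions. The last column follows from (6) and $\gamma\le1\le\beta$, where $E'$ denotes the right side of (5) at the successor.

| Vector | Successor | Upper bound on $E'/E-1$ |
|---|---|---|
| each large $v$ | $(z+v,\,t-1,\,y+v,\,n-1)$ | $(\beta-1)+(\gamma-1)$ |
| each small $v$ | $(z+v,\,t-1,\,y,\,n)$ | $(\beta-1)-\frac{\lVert v\rVert}{1+\lVert v\rVert}$ |
| each bundle, gap vector or padding vector $u$ | $(z,\,t,\,y+u,\,n-1)$ | $(\gamma-1)+\frac{\lVert u\rVert}{1-\lVert u\rVert}$ |

Over these successors, the average of the $P_K$ term is exactly $P_K(z,t)$. The average of the $P_k$ term is at most $P_k(y,n)$. By induction, $D$ is therefore at most the average of $E'$.

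The sum of the last column over all successors is at most
$$K(\beta-1)+k(\gamma-1)-\frac{\lambda\sigma}{\lambda+1}+\frac{\lambda\sigma}{\lambda-2}+4=-4+\frac{3\lambda\sigma}{(\lambda+1)(\lambda-2)}.$$
This is nonpositive, because $\sigma\le\lambda+1$ by (7). So the average of $E'$ is at most $E$. ∎

### B.2 Increasing the Survival Probability

**Lemma B.2.** *If $k'\ge k$, then $P_{k'}(z,s)\ge P_k(z,s)^{k/k'}$.*

*Proof.* Put $\theta=k/k'$ and induct on $s$. The case $s=0$ is immediate. Take an optimal exit for $p=P_k(z,s+1)$, and assume $p>0$. Let $p_i=P_k(z+v^i,s)$ and $\bar p=\max_ip_i$. Appending $k'-k$ copies of a vector attaining $\bar p$ gives a $k'$-exit. Since $p_i^\theta\ge p_i\bar p^{\,\theta-1}$,
$$P_{k'}(z,s+1)\ge\theta\,p\,\bar p^{\,\theta-1}+(1-\theta)\,\bar p^{\,\theta}\ge p^\theta.$$
The last step is the weighted AM–GM inequality. ∎

### B.3 Constructing the Instance

**Lemma B.3.** *If $mP_k(0,n)>n$, there is a unit-cost instance with $m$ hypotheses and coverage functions such that $GCC\le k$ and $OPT>n$.*

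*Proof.* A *pattern* assigns to every $h$ two sets $X_h\subseteq[\alpha_1]$ and $Y_h\subseteq[\kappa_N]$. A *menu* is a list of $k$ patterns whose componentwise union satisfies $(|X_h|,|Y_h|)\notin U$ for every $h$. Let $\mathcal B$ be the finite set of all menus.

The queries are all maps $q:\mathcal B\to[k]$. The responses are the menus and one extra symbol $\star$. The pair $(q,B)$ carries pattern number $q(B)$ of $B$. The pair $(q,\star)$ carries $X_h=[\alpha_1]$ and $Y_h=\emptyset$ for every $h$.

Let $F_h(S)$ and $G_h(S)$ be the sizes of the unions of the sets $X_h$ and $Y_h$ carried by $S$. Set $q(h)=\{\star\}$ for all $q$ and all $h\in H$. Since $\star$ never increases a distance, this is an instance of Problem 1.

*The general cover cost.* Fix an oracle $T$. If it answers $\star$ to some query, that query suffices. Otherwise, we claim that some menu $B$ satisfies
$$\{q(B):T(q)=B\}=[k].$$
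If none does, choose a missing index $q_0(B)$ for every $B$. Then $q_0$ is itself a query, and $B=T(q_0)$ contradicts the choice of $q_0(B)$. So some $k$ queries collect an entire menu, and $GCC\le k$.

*The adversary.* Starting from $s=n$, and decreasing $s$ by one per query, the adversary maintains
$$\sum_hP_k(z_h,s)>s.\tag{8}$$
A repeated query receives its earlier response, which preserves (8) by monotonicity in $s$.

For a new query with $s\ge1$, choose for each $h$ an exit $v_h^1,\dots,v_h^k$ attaining $P_k(z_h,s)$. Form a matrix with entries $P_k(z_h+v_h^i,s-1)\in[0,1]$, with one row per hypothesis. We may reorder each row so that all column sums differ by at most 1. To see this, insert the rows one at a time, ordering each oppositely to the current column sums. The difference between two new sums then adds two numbers of opposite signs, each of absolute value at most 1. By (8), the average column sum exceeds $s$. Hence every column sum exceeds $s-1$.

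Build pattern $i$ from all elements already covered, together with new elements in the quantities $v_h^i$. Use different new elements for different $i$, taking fewer only when a ground set is exhausted. For each $h$, the union either has sizes $z_h+\sum_iv_h^i$ or fills a ground set. In both cases its position lies outside $U$, so these patterns form a menu.

The adversary answers with this menu. Whichever index $i$ the query selects, each new position is at most $z_h+v_h^i$. By Lemma A.3, (8) holds with $s-1$ in place of $s$.

If an algorithm stops after at most $n$ queries, (8) shows that some position is still in $U$. Let $h^*$ give the observed responses to the queries asked, and $\star$ to all others. Then $G_h(S^*)=G_h(\hat S)$ for every $h$, so the goal is violated. ∎

**Proof of Theorem 4.6.** Write $\rho=\rho_K$. We may assume $\rho>4$, and Lemma A.3 gives $\rho\le L$. Set
$$\lambda=12L,\quad k=288L^2,\quad t=\lfloor K(\rho-2)\rfloor,\quad\tau=t/K,\quad n=\lfloor k(\tau-1)\rfloor .$$
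Split the sum defining $\rho$ at $s=t$ and $s=KL$. Lemma A.3 gives
$$K\rho\le t+KLm\,P_K(0,t)+Kma\,e^{-L}\le K(\rho-1)+KLm\,P_K(0,t).$$
Thus $P_K(0,t)\ge1/(mL)$.

Apply Lemma B.1 with $y=z=0$. Since $K\ge\lambda^2$ and $k\ge(\lambda+8)(\lambda+9)$,
$$t\ln\beta\ge\frac{t\lambda}{K+\lambda}\ge\tau(\lambda-1),\qquad n\ln\frac1\gamma\le\frac{n(\lambda+8)}{k-\lambda-8}\le(\tau-1)(\lambda+9).$$
The right side of (5) is therefore at most
$$a\,e^{10\tau-\lambda}\le a\,e^{-2L}\le\frac1{2mL}.$$
Consequently $P_k(0,n)\ge1/(2mL)$. The choice of $n$ also gives
$$n<288L^3,\qquad\frac n{k+1}\ge\frac nk-\frac Lk\ge\rho-3-\frac{L+2}k\ge\rho-4.\tag{9}$$

For (i), we have $(5L)^4m\,P_k(0,n)\ge625L^3/2>n$. Apply Lemma B.3 with $(5L)^4m$ hypotheses and use (9).

For (ii), put $\xi=1-4\ln(5L)/\ln m\in(0,1)$ and $k'=\lceil k/\xi\rceil$. Lemma B.2 gives
$$m\,P_{k'}(0,n)\ge m(2mL)^{-\xi}\ge\frac{m^{1-\xi}}{2L}=\frac{625L^3}2>n.$$
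Lemma B.3 now yields an instance with $m$ hypotheses and
$$\frac{OPT}{GCC}\ge\frac n{k'}\ge\frac{\xi n}{k+1}\ge\xi(\rho-4).\qquad∎$$

**Proof of Corollary 4.7.** In both regimes, $m>(5L)^4$ eventually holds. Theorem 4.6(ii) then gives
$$\rho_K-\rho^*(\alpha,m)\le4+\frac{4\ln(5L)}{\ln m}\,\rho_K.$$
By Theorem 4.5(d), $\rho_K\ge\ln m-2\to\infty$, so the right side is $o(\rho_K)$. If $a\le m^{O(1)}$, then $\rho_K\le L=O(\ln m)$, and the right side is $O(\ln\ln m)$. Apply Theorem 4.4. ∎

## C Analysis of Approximate Thresholds for Real-Valued Functions

**Proof of Theorem 4.8.** By Lemmas 4.2 and A.1, it suffices to give a gauge that is at least 1 on $U'$ and has $\Phi(0)=\Gamma$.

For convex $\alpha$, take $\Phi(f,g)=(\alpha(g)-f)_+/\epsilon$. It vanishes outside $U$ and exceeds 1 on $U'$. Its drop along $v$ is
$$\min\Big\{\Phi(f,g),\ \frac{v_1+\alpha(g)-\alpha(g+v_2)}\epsilon\Big\}.$$
Both terms are nonnegative and non-increasing in $(f,g)$, the second by convexity. So $\Phi$ is a gauge.

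For the other cases, use Lemma A.2. Fix $z\in U'$. The set $\{u\in V:z+u\in U\}$ contains:

- the triangle $\{u\ge0:u_1+\Lambda u_2\le\epsilon\}$, of measure $\epsilon^2/(2\Lambda)$, in the Lipschitz case;
- the rectangle $[0,\epsilon]\times[0,\delta]$, of measure $\epsilon\delta$, for tolerance $(\epsilon,\delta)$;
- the segment $[0,\epsilon]\times\{0\}$, of measure $\epsilon$, when $V=\mathbb R_+\times\mathbb Z_+$.

Divide $\Phi_{\rm area}$ by the corresponding measure. Finally, $\Phi_{\rm area}(0)=\nu(U)$ equals $I$ in the first two cases and $\sum_{g\in\mathbb Z_+}\alpha(g)$ in the third. ∎
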